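\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{const}{Construction}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Common Information Governs\\ Information Losses from Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many labeled samples are needed to control the information losses of a stochastic representation $Z$ of a feature vector $X$. Existing bounds are stated in terms of $I(X;Z)$. The paper shows that the answer is instead a common information in the sense of G\'acs and K\"orner, which counts the clusters of inputs that remain recognizable from $Z$. For every sequence of encoders with $I(X;Z)=O(n)$, the minimax losses from $e^{cn}$ labels vanish when $c$ is above the common information rate, and do not vanish when $c$ is below it. No independence, mixing or smoothness is assumed, and the upper bound holds for all later layers at once. The paper then obtains two finer laws. For Lipschitz networks with Gaussian noise and log-Sobolev features, the number of labels is polynomial in $I(X;Z)$. For convolutional encoders with dropout on $D$-dimensional Markov random fields with $n$ sites, the worst-case number is $\exp\Theta(n/(\log n)^{1/D})$.
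\end{abstract}

\section{Introduction}
A hidden representation is useful to a classifier to the extent that it carries information about the class. That information has to be measured and extracted from finitely many labels. Foggo, Yu, Shi and Gao \cite{foggo} call the resulting errors \emph{information losses}. This paper asks which property of a representation decides their size.

The information bottleneck \cite{tishby} suggests the mutual information $I(X;Z)$. The usual estimate is that about $e^{I(X;Z)}$ samples are required \cite{shamir,spt}, which would make compression essential. But networks often generalize without compressing \cite{saxe}. This led Foggo et al.\ to propose that the exponential dependence is a weakness of the bounds. Their replacement is linear in $I(X;Z)$, but it is multiplied by the error in estimating the entire conditional distribution of the class given the features. For continuous features, no number of samples makes that error small for all label distributions. So the true dependence remained open.

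We find it, to first order in the exponent, for every encoder. Divide the inputs into clusters of probability at most $e^{-r}$, and try to guess the cluster from $Z$. Take the largest $r$ for which some clustering can be guessed with non-negligible probability. Then roughly $e^r$ labels are necessary and sufficient (Theorem \ref{thm:main}). This holds both for estimating $I(Y;Z)$ and for learning a good compressed representation from $Z$.

Necessity is natural, since every recognizable cluster can carry its own label. Sufficiency says that nothing else costs a number of labels exponential in $I(X;Z)$. A representation may keep almost all of the information in its input and still have a label exponent of zero.

Sections \ref{sec:notation} and \ref{sec:background} give the model and the earlier work. Section \ref{sec:bounds} proves the general bounds. Section \ref{sec:apps} applies them to two families of neural encoders, and Section \ref{sec:conclusion} concludes. Lemmas are proved in the appendix.

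\section{Notation and Assumptions}\label{sec:notation}
Logarithms are natural. The class $Y$ takes one of $k\ge2$ values, $X$ and $Z$ take values in Polish spaces, and $Y-X-Z$ is a Markov chain. As in \cite{foggo}, the true model is $\PP_X\PP_{Z|X}\PP_{Y|X}$ and an estimated model is $\PP_X\PP_{Z|X}\hat\PP_{Y|X}$. Hats mark quantities computed in the estimated model. Thus $\PP_{XZ}$ is known, and only labels are scarce. Nothing is assumed about $\PP_{Y|X}$.

A learner is a possibly randomized function of $m$ independent pairs $(X_l,Y_l)$. We take estimates $\hat\PP_{Y|X}$ from a countable set that is dense in $L^1(\PP_X)$. This changes no infimum and makes all selections below measurable. A \emph{head} is any channel from $Z$ to a further variable $T$. It represents the later layers of a network.

Upper bounds assume $I(X;Z)<\infty$. We write
\[
\iota=\log\frac{d\PP_{XZ}}{d(\PP_X\otimes\PP_Z)},\qquad \tau(R)=\PP_{XZ}(\iota>R).
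\]
The negative part of $\iota$ has expectation at most $1/e$, so Markov's inequality gives
\begin{equation}\label{eq:tail}
\tau(R)\le (I(X;Z)+1)/R\qquad(R>0).
\end{equation}

\section{Background}\label{sec:background}
\subsection{Information Losses}
Foggo et al.\ distinguish the error in the estimated information (type one) from the information given up by optimizing a representation on the estimated model (type two). We use minimax forms of both. We also use their conditional total variation, measured here at $Z$:
\[
\bar\delta_Z(\hat\PP)=\E\Big[\tfrac12\sum_y|p(y|Z)-\hat p(y|Z)|\Big].
\]

\begin{defn}
With infima over learners and outer suprema over $\PP_{Y|X}$, let
\begin{align*}
L_0(m)&=\inf\sup\E\,\bar\delta_Z(\hat\PP),\\
L_1(m)&=\inf\sup\E\,|I(Y;Z)-\hat I|,\\
L_2(m,b)&=\inf\sup\E\Big[\sup_{T:\,I(X;T)\le b}I(Y;T)-I(Y;\hat T)\Big].
\end{align*}
The learner outputs a model $\hat\PP$ in the first case, a real number $\hat I$ in the second, and a head $\hat T$ with $I(X;\hat T)\le b$ in the third. Informations are evaluated on a fresh example.
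\end{defn}

The first loss controls the other two, whatever the complexity of the head.

\begin{lemma}\label{lem:convert}
Let $\omega(\delta)=2\delta\log(ek/\delta)$. Every head satisfies $|I(Y;T)-\hat I(Y;T)|\le\omega(\bar\delta_Z(\hat\PP))$. Hence $L_1(m)\le\omega(L_0(m))$ and $L_2(m,b)\le2\omega(L_0(m))$ for every $b$.
\end{lemma}

\subsection{Common Information}
\begin{defn}
The \emph{agreement profile} of $(X,Z)$ is
\[
\alpha(r)=\sup\sum_i\PP(X\in A_i,\ Z\in B_i).
\]
The supremum is over finite families of disjoint sets $A_i$ with $\PP_X(A_i)\le e^{-r}$, called clusters, and disjoint sets $B_i$. The \emph{common information rate} of a sequence $(X_n,Z_n)$ with profiles $\alpha_n$ is
\[
C=\inf\{c\ge0:\ \alpha_n(cn)\to0\}\in[0,\infty].
\]
\end{defn}

The profile is non-increasing, and countable families give the same supremum. G\'acs and K\"orner \cite{gk} introduced this kind of agreement problem for memoryless sources. A bound on the mass of each cluster is also used by Bogdanov and Mossel \cite{bm}. A change of measure gives $\alpha(r)\le\tau(R)+e^{R-r}$. So if $\iota/n$ converges in probability to an information rate, then $C$ is at most that rate. It is often strictly smaller.

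\subsection{Existing Bounds and Methods}
Shamir, Sabato and Tishby \cite{shamir} bound the error of empirical information estimates through the alphabet size of $Z$. Shwartz-Ziv, Painsky and Tishby \cite{spt} use typicality for Markov random fields to argue for an effective size of $e^{I(X;Z)}$. Kawaguchi et al.\ \cite{kawaguchi} avoid the exponential for a different quantity, the generalization gap of a given predictor. Goldfeld et al.\ \cite{goldfeld} observe that compression in noisy networks accompanies geometric clustering.

The singular values of the conditional expectation operator are a standard route to learning bounds. Zhai et al.\ \cite{zhai} use them for general channels, with bounds that involve a $\chi^2$ complexity of at least $e^{I(X;Z)}$. Much smaller bounds are known for noise-stable functions under product distributions \cite{bow} and high-temperature graphical models \cite{cgmv}. We know of no earlier matching bounds for general encoders in terms of common information.

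Our upper bound adapts the argument of Arora, Barak and Steurer \cite{abs}, sharpened in \cite{steurer,ow}, that a graph with many large eigenvalues has a small non-expanding set. Here the information density replaces the logarithm of the number of vertices, and the small sets are assembled into one clustering. The use of several scales follows \cite{dsc,gmt}. Our lower bound for $L_1$ uses moment matching, as in entropy estimation \cite{wy,jvhw}.

\section{New Bounds on Information Losses}\label{sec:bounds}
\subsection{Removing the Clusters - Intuition and Setup}
We first reduce learning to counting singular values, after discarding a small part of $\PP_{XZ}$. Let $w$ be a measurable function with $0\le w\le e^{\iota}$. Its discarded mass and its operator $K:L^2(\PP_X)\to L^2(\PP_Z)$ are
\[
\eta=1-\iint w\,d\PP_Xd\PP_Z,\qquad (Kf)(z)=\int w(x,z)f(x)\,d\PP_X(x).
\]
Since $|Kf|\le\E[\,|f(X)|\mid Z]$, this operator is a contraction.

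\begin{lemma}\label{lem:learn}
Suppose that $F\subseteq L^2(\PP_X)$ is a subspace of dimension at most $N$, and that $\|Kf\|_2^2\le\theta\|f\|_2^2$ for all $f\perp F$. Then
\[
L_0(m)\le\eta+\sqrt{k(N/m+\theta)}.
\]
\end{lemma}

To choose $w$, consider the random walk that alternately encodes an input and draws a new input from the posterior. We discard the small sets in which this walk tends to stay. Disjoint sets of this kind form a clustering, so the agreement profile limits their total mass. On what remains, the walk spreads quickly, and this limits the number of large singular values.

\begin{const}\label{const}
Fix $J\ge1$, scales $0\le r_0<\dots<r_J$, and numbers $a_j\in(0,1)$ with $a_j\ge\alpha(r_j)$ for $0\le j<J$. Let $\Omega$ be the disjoint union of the spaces of $X$ and $Z$, with the measure $\nu=\PP_X+\PP_Z$ of mass two. Write a measurable subset as $S=A\sqcup B$. Call it \emph{$j$-sticky} if
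\[
0<\nu(S)\le e^{-r_j}\quad\text{and}\quad\PP_{XZ}(A\times B)\ge\tfrac14\sqrt{a_j}\,\nu(S).
\]
By Zorn's lemma, there is a maximal disjoint family of sets that are each sticky for some $j<J$. It is countable because $\nu$ is finite. Let $E$ be its union, and put
\[
w(x,z)=e^{\iota(x,z)}\one\{\iota(x,z)\le r_J,\ x\notin E,\ z\notin E\}.
\]
Extend $w$ symmetrically to $\Omega\times\Omega$, with value zero on pairs from the same side. Let $W$ be the integral operator with this kernel on $L^2(\nu)$.
\end{const}

The operator $W$ preserves positivity and satisfies $W1\le1$. By symmetry it is also a contraction on $L^1(\nu)$.

\begin{lemma}\label{lem:prune}
Construction \ref{const} has $\eta\le\tau(r_J)+4\sum_{j<J}\sqrt{a_j}$. If $j<J$ and $\nu(S)\le e^{-r_j}$, then $\one_SW\one_S$ has norm at most $a_j^{1/4}$ on $L^2(\nu)$.
\end{lemma}

\subsection{The Upper Bound - Theorem and Proof}
\begin{theorem}\label{thm:upper}
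Take any $r_j$ and $a_j$ as in Construction \ref{const}, and let
\[
\Lambda=\sum_{j<J}\Big(1+\frac{r_{j+1}-r_j}{\log(1/a_j)}\Big).
\]
Then for every $m$,
\begin{equation}\label{eq:upper}
L_0(m)\le\tau(r_J)+4\sum_{j<J}\sqrt{a_j}+\sqrt{2k}\,\Big(\frac{9e^{r_0}}{m}\Big)^{1/(8\Lambda)}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $m\ge9e^{r_0}$ and that every $a_j\le1/16$, since otherwise the right side exceeds one.

Let $u\in L^2(\nu)$ be non-negative with $\|u\|_1\le1$. Fix $j<J$ and put $M=2e^{r_j}$. By Markov's inequality, the set $S=\{u>M\}\cup\{Wu>M\}$ has measure at most $e^{-r_j}$. Since $Wu\le M+W(u-M)_+$, we have
\[
(Wu-M)_+\le\one_SW\one_S(u-M)_+.
\]
Lemma \ref{lem:prune} therefore gives
\begin{equation}\label{eq:contract}
\|(Wu-M)_+\|_2\le a_j^{1/4}\|(u-M)_+\|_2.
\end{equation}
Every $W^tu$ is non-negative with integral at most one. So we can iterate \eqref{eq:contract}, and also $\|\min(W^tu,M)\|_2\le\sqrt M$. Hence
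\[
\|W^tu\|_2\le\sqrt2\,e^{r_j/2}+a_j^{t/4}\|u\|_2.
\]
Set
\[
t_j=\Big\lceil\frac{2(r_{j+1}-r_j+\log4)}{\log(1/a_j)}\Big\rceil.
\]
Then $a_j^{t_j/4}\le\frac12e^{-(r_{j+1}-r_j)/2}$. As $\sqrt2+\frac32<3$, we obtain
\begin{equation}\label{eq:descend}
\|u\|_2\le3e^{r_{j+1}/2}\quad\Longrightarrow\quad\|W^{t_j}u\|_2\le3e^{r_j/2}.
\end{equation}

For almost every $\xi\in\Omega$, the row $u_\xi=w(\xi,\cdot)$ has integral at most one and is bounded by $e^{r_J}$. Thus $\|u_\xi\|_2\le e^{r_J/2}$. Apply \eqref{eq:descend} for $j=J-1,\dots,0$, and let $t=1+\sum_jt_j$. This shows that the row $W^{t-1}u_\xi$ of $W^t$ has norm at most $3e^{r_0/2}$. Integrating over $\xi$ bounds the squared Hilbert--Schmidt norm of $W^t$ by $18e^{r_0}$. The non-zero eigenvalues of $W$ are $\pm\sigma_i$, where $\sigma_i$ are the non-zero singular values of $K$. Therefore
\[
\sum_i\sigma_i^{2t}\le9e^{r_0}.
\]

Let $\theta=(9e^{r_0}/m)^{1/(t+1)}$. At most $9e^{r_0}\theta^{-t}=m\theta$ singular values have $\sigma_i^2>\theta$. Apply Lemma \ref{lem:learn} to the span of their right singular vectors to get $L_0(m)\le\eta+\sqrt{2k\theta}$. Finally, $a_j\le1/16$ gives $t\le1+2\Lambda$, and so $2(t+1)\le8\Lambda$. The bound on $\eta$ in Lemma \ref{lem:prune} completes the proof.
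\end{proof}

\subsection{The Lower Bound - Theorem and Proof}
The clusters may be recognizable only with small probability, and the posterior given $Z$ may mix them in any way. To keep their contributions from cancelling, we use two priors whose moments are ordered at every degree.

\begin{lemma}\label{lem:moments}
For every even $d\ge2$, there are distributions $\pi_0,\pi_1$ on $[-\frac12,\frac12]$ with mean zero such that
\[
0\le\E_{\pi_0}u^l\le\E_{\pi_1}u^l\qquad\text{for all }l\ge0.
\]
The two moments are equal for $l<d$ and differ by $2\cdot4^{-d}$ for $l=d$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $r>0$. If $d\ge2$ is even and $m\le e^{(1-1/d)r}$, then
\begin{equation}\label{eq:low1}
L_1(m)\ge\frac1{2d^2}\Big(\frac{\alpha(r)}4\Big)^d-e^{-r/2}.
\end{equation}
For every $m$ and every $b\ge\log2$,
\begin{equation}\label{eq:low2}
L_2(m,b)\ge\frac{\alpha(r)^2}2-(m+1)e^{-r}-\frac{b+1}r.
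\end{equation}
\end{theorem}
\begin{proof}
Take a family $(A_i,B_i)$ with agreement probability $a$ and masses $p_i=\PP_X(A_i)\le e^{-r}$. It suffices to prove both bounds with $a$ in place of $\alpha(r)$. Let $v_i(Z)=\PP(X\in A_i|Z)$, so that $\E\max_iv_i(Z)\ge a$.

Use two classes $Y=\pm1$, with $\E[Y|X]=u_i$ on $A_i$ and $\E[Y|X]=0$ elsewhere. Then
\begin{equation}\label{eq:series}
I(Y;Z)=\E\,\phi\Big(\sum_iv_i(Z)u_i\Big)-\phi\Big(\sum_ip_iu_i\Big),
\qquad\phi(u)=\sum_{l=2,4,\dots}\frac{u^l}{l(l-1)}.
\end{equation}
Here $\phi(u)$ is $\log2$ minus the entropy of a sign with mean $u$, and $0\le\phi(u)\le u^2$.

\emph{Type one.} Under hypothesis $h\in\{0,1\}$, draw the $u_i$ independently from $\pi_h$. Let $\Phi(u)$ be the first term of \eqref{eq:series}, and let $\mu_h=\E_h\Phi$. Each power of $\sum_iv_iu_i$ expands into monomials with non-negative coefficients. By Lemma \ref{lem:moments}, each monomial has at least as large an expectation under $\pi_1$ as under $\pi_0$. Keeping only the monomials $u_i^d$ and using Jensen's inequality,
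\[
\mu_1-\mu_0\ge\frac{2\cdot4^{-d}}{d(d-1)}\,\E\sum_iv_i(Z)^d\ge\frac2{d^2}\Big(\frac a4\Big)^d.
\]
Since $|\phi'|\le1$ on $[-\frac12,\frac12]$, changing $u_i$ changes $\Phi$ by at most $p_i$. The bounded differences variance inequality gives $\operatorname{Var}_h\Phi\le\frac14\sum_ip_i^2\le\frac14e^{-r}$. The subtracted term in \eqref{eq:series} has mean at most $\frac14e^{-r}$. Hence
\begin{equation}\label{eq:conc}
\E_h|I(Y;Z)-\mu_h|\le e^{-r/2}.
\end{equation}

Condition on the sampled inputs. If every cluster contains fewer than $d$ of them, the likelihood of the labels has degree less than $d$ in each $u_i$. The labels then have the same law under both hypotheses. So the total variation between the two laws of the sample is at most
\[
\binom md\sum_ip_i^d\le\frac{m^de^{-(d-1)r}}{d!}\le\frac12.
\]
It follows that $\E_0|\hat I-\mu_0|+\E_1|\hat I-\mu_1|\ge(\mu_1-\mu_0)/2$ for every estimator. One of the two terms is at least $(\mu_1-\mu_0)/4$, and \eqref{eq:conc} gives \eqref{eq:low1}.

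\emph{Type two.} Now let the $u_i$ be independent fair signs. Define $T^*=u_i$ when $Z\in B_i$, and let $T^*$ be an independent fair sign otherwise. This head has $I(X;T^*)\le\log2$, and
\[
\E_u\operatorname{Cov}(Y,T^*)=a-\sum_ip_i\PP_Z(B_i)\ge a-e^{-r}.
\]
Pinsker's inequality gives $I(Y;T^*)\ge\frac12\operatorname{Cov}(Y,T^*)^2$. Thus $\E_uI(Y;T^*)\ge a^2/2-e^{-r}$.

Next, condition on the sample and on the learner's head $\hat T$, and put $\hat v_i=\PP(X\in A_i|\hat T)$. The sampled clusters have total mass at most $me^{-r}$. The signs of the others are still independent and fair. Therefore
\[
\E_uI(Y;\hat T)\le\E\Big(\sum_i\hat v_iu_i\Big)^2\le me^{-r}+\gamma,\qquad\gamma=\E\max_i\hat v_i.
\]
The best guess of the cluster from $\hat T$ succeeds with probability $\gamma$. Under the product of the marginals of $X$ and $\hat T$, it succeeds with probability at most $e^{-r}$. Data processing gives $b\ge I(X;\hat T)\ge\gamma r-\log2$. Subtracting the two estimates proves \eqref{eq:low2}.
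\end{proof}

\subsection{The Asymptotic Case}
The two bounds meet in the exponent.

\begin{theorem}\label{thm:main}
Let $(X_n,Z_n)$ be any sequence with $I(X_n;Z_n)=O(n)$ and common information rate $C$. Fix $k$, let $\log2\le b_n=o(n)$, and let $m_n=\lceil e^{cn}\rceil$ with $c\ge0$.
\begin{enumerate}
\item If $c>C$, then $L_0(m_n)$, $L_1(m_n)$ and $L_2(m_n,b_n)$ all tend to zero.
\item If $c<C$, then none of them tends to zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose $C<c'<c$, and fix $B>c'$. For large $n$, apply Theorem \ref{thm:upper} with $J=1$, $r_0=c'n$, $r_1=Bn$ and $a_0=\max\{\alpha_n(c'n),1/n\}$. Since $a_0\to0$, we have $\Lambda=o(n)$. So the last two terms of \eqref{eq:upper} tend to zero. By \eqref{eq:tail}, $\limsup L_0(m_n)=O(1/B)$. Letting $B\to\infty$ gives $L_0(m_n)\to0$, and Lemma \ref{lem:convert} covers the other losses.

Suppose instead that $c<c'<C$. Then $\limsup\alpha_n(c'n)>0$. Choose an even $d$ with $(1-1/d)c'>c$, and apply Theorem \ref{thm:lower} with $r=c'n$. Both $L_1$ and $L_2$ have positive upper limits. By Lemma \ref{lem:convert}, so does $L_0$.
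\end{proof}

\subsection{Some Insights}
The two kinds of information have separate roles in \eqref{eq:upper}. Common information sets $r_0$, the scale at which the bound starts to fall. Mutual information sets the top scale $r_J$, which affects how fast it falls.

Compression can therefore order encoders incorrectly. Let $X$ be uniform on $\{\pm1\}^n$. An encoder that keeps a fixed one percent of the bits has $I(X;Z)\sim0.01\,n\log2$ and $C=0.01\log2$. An encoder that drops each bit independently with probability $0.01$ has $I(X;Z)=0.99\,n\log2$, but $C=0$ by Theorems \ref{thm:main} and \ref{thm:mrf}. The second encoder retains far more information and needs exponentially fewer labels.

The encoder itself may be trained on the same labels, if it comes from a finite family $\mathcal E$. Suppose that each member has an estimator with type one risk at most $\epsilon$ from $m$ labels. Run these estimators on $\lceil8\log(|\mathcal E|/\delta)\rceil$ independent batches and take medians. By the inequalities of Markov and Hoeffding, all members have error at most $4\epsilon$ simultaneously, with probability at least $1-\delta$. So choosing among networks described by $e^{o(n)}$ bits adds nothing to the exponent.

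Finally, the proof of \eqref{eq:low2} uses only that at most $m$ clusters have been labeled. Adaptive selection of the training inputs cannot lower the exponent for type two losses.

\section{Applications}\label{sec:apps}
\subsection{Lipschitz Networks with Gaussian Noise}
A distribution on Euclidean space is \emph{$\beta$-log-Sobolev} if it has a density and satisfies $\operatorname{Ent}(f^2)\le2\beta\,\E|\nabla f|^2$ for all smooth $f$. Examples include non-degenerate Gaussians with covariance at most $\beta$ times the identity.

Let $\PP_X$ be a mixture of $M$ such distributions. Let $Z=g(X)+\sqrt v\,G$, where $g$ is any $\lambda$-Lipschitz network and $G$ is an independent standard Gaussian vector. Put $s=\lambda^2\beta/v$.

\begin{lemma}\label{lem:lip}
In this model, $\alpha(r)\le(Me^{-r})^{\kappa}$ with $\kappa=1/(4s+2)$.
\end{lemma}

\begin{theorem}\label{thm:lip}
There is an absolute constant $c_0$ such that, in this model, $L_0(m)\le\epsilon$ whenever $0<\epsilon\le\frac12$ and
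\[
m\ge M\Big(\frac{I(X;Z)+2}{\epsilon}\Big)^{c_0(1+s)\log(k/\epsilon)}.
\]
\end{theorem}
\begin{proof}
Let $u=(2/\kappa)\log(24/\epsilon)$ and $J=\lceil\log_2(3(I(X;Z)+1)/\epsilon)\rceil$. In Theorem \ref{thm:upper}, take $r_j=\log M+2^ju$ and $a_j=e^{-\kappa2^ju}$, as Lemma \ref{lem:lip} allows. Then $\tau(r_J)\le\epsilon/3$ by \eqref{eq:tail}. Also
\[
4\sum_j\sqrt{a_j}=4\sum_j(\epsilon/24)^{2^j}\le\epsilon/3,\qquad\Lambda=J(1+1/\kappa).
\]
The last term of \eqref{eq:upper} is at most $\epsilon/3$ once $m\ge9Me^u(3\sqrt{2k}/\epsilon)^{8\Lambda}$. This holds under the stated condition if $c_0$ is large enough.
\end{proof}

For fixed $s$, $k$ and $\epsilon$, the bound is polynomial in $I(X;Z)$. It has no further dependence on width, depth or input dimension. For these networks it confirms the expectation of \cite{foggo} that the exponential dependence can be removed.

\subsection{Convolutional Encoders of Markov Random Fields}
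We now turn to Markov random fields, for which the estimate $e^{I(X;Z)}$ was proposed \cite{spt}. Index $X$ and $Z$ by a $D$-dimensional cube of $n$ lattice sites, with the $\ell_\infty$ distance. Let each $X_v$ take one of $q$ values. Call the model \emph{local}, with range $\rho$ and dropout rate $p$, if the following hold.
\begin{enumerate}
\item $\PP_X$ is proportional to a product of non-negative factors, each depending on a ball of radius $\rho$.
\item The $Z_v$ are independent given $X$, and the law of $Z_v$ depends only on the ball of radius $\rho$ about $v$.
\item That law is at least $pQ_v$, for some distribution $Q_v$ that does not depend on $X$.
\end{enumerate}
Any temperature is allowed, as are hard constraints. No stationarity is assumed.

\begin{theorem}\label{thm:mrf}
Fix integers $D,\rho\ge1$ and $q,k\ge2$, and fix $p\in(0,1)$ and $b\ge\log2$. There are constants $c_1,c_2>0$ with the following properties as $n\to\infty$.
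\begin{enumerate}
\item If $\log m\ge c_1n/(\log n)^{1/D}$, then all three losses tend to zero, uniformly over local models.
\item If $\rho\ge3$ and $\log m\le c_2n/(\log n)^{1/D}$, then there are local models for which all three losses stay bounded away from zero.
\end{enumerate}
\end{theorem}

The geometry in the proof is that of the storage bounds for local codes of Bravyi, Poulin and Terhal \cite{bpt}.

\begin{proof}
\emph{Upper bound.} Let $\ell=\lfloor(\log n/(2\log(1/p)))^{1/D}\rfloor$. Let $V$ be the restriction of $X$ to the sites having some coordinate in $\{0,\dots,2\rho-1\}$ modulo $\ell$. There are $O(n/\ell)$ such sites. The other sites form cells of side at most $\ell-2\rho$, and no ball of radius $\rho$ meets two cells. So the cells are independent given $V$, and they affect disjoint sets of at most $\ell^D$ outputs each.

Put $\kappa=n^{-1/2}\le p^{\ell^D}$. Let $Z'$ reveal $V$, and reveal each cell independently with probability $1-\kappa$. The joint law of the outputs of a cell is always at least $\kappa\bigotimes_vQ_v$. Hence $Z$ can be generated from $Z'$: use $\bigotimes_vQ_v$ for a hidden cell and the normalized remainder for a revealed one.

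Let $d=\lfloor n^{3/4}\rfloor$, and let $F$ be spanned by the functions of $V$ and at most $d$ cells. Then
\[
\log\dim F\le O(n/\ell)+d\log\big(1+nq^{\ell^D}\big)=O\big(n/(\log n)^{1/D}\big).
\]
Suppose $f\perp F$. Given $V$, the orthogonal Efron--Stein expansion of $f$ over the cells has only terms involving more than $d$ cells. Such a term survives conditioning on $Z'$ only when all of its cells are revealed. Therefore
\[
\|\E[f|Z]\|_2^2\le\|\E[f|Z']\|_2^2\le(1-\kappa)^{d+1}\|f\|_2^2\le e^{-n^{1/4}}\|f\|_2^2.
\]
Lemma \ref{lem:learn} with $w=e^\iota$, followed by Lemma \ref{lem:convert}, proves the first claim.

\emph{Lower bound.} Let $D\ge2$. We use two known facts. First, for some absolute $c>0$ and all large multiples $N$ of six, there are three partitions of $N$ bits into groups of six such that the words with even parity on every group form a code of minimum distance at least $cN$ \cite{gallager}. Its dimension is at least $N/2$. Second, every permutation of the grid $\{1,\dots,\ell\}^{D-1}$ can be carried out in at most $(2D-3)\ell$ rounds of disjoint swaps of neighbors \cite{acg}.

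Now let $\ell$ be a multiple of six and $N=\ell^{D-1}$. Stack $4D\ell$ copies of this grid into a box. Require each layer to be the preceding layer after one prescribed round of swaps, possibly empty. By the second fact, we can choose the rounds so that each of the three partitions appears, in some layer, as runs of six adjacent sites. Impose its parity checks in that layer. All constraints have range at most three. A uniformly random solution is a uniformly random codeword, with one copy of each bit in each layer.

Let the encoder erase each site independently with probability $p$. Different bits lose all of their copies independently, each with probability at most $p^\ell$. The codeword is determined unless at least $cN$ bits are lost. This has probability at most $2^Np^{cN\ell}=e^{-\Omega(\ell^D)}$. For $D=1$, one bit repeated $\ell$ times gives the same estimate.

Choose $\ell=\Theta((\log n)^{1/D})$ so that this probability is at most $n^{-2}$. Pack the lattice with $\Theta(n/\ell^D)$ independent boxes, and fix the remaining sites. Then $X$ is uniform on $e^r$ configurations with $r=\Theta(n/\ell)$, and $Z$ determines it with probability at least $1-1/n$. Taking single configurations as clusters gives $\alpha(r)\ge1-1/n$. Theorem \ref{thm:lower} with $d=2$, and Lemma \ref{lem:convert}, prove the second claim for $m\le e^{r/2}$.
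\end{proof}

\subsection{Tightness of Bounds}
It remains to check that the appearance of $I(X;Z)$ in Theorems \ref{thm:main} and \ref{thm:lip} is necessary. We use the $\chi^2$ mixture method \cite{ingster}.

\begin{lemma}\label{lem:gauss}
Let $X$ and $G$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $Z=X+G$. If $1\le j\le d$ and $m\le\frac14\binom dj^{1/2}$, then $L_1(m)\ge3^{-j}/480$.
\end{lemma}

Here $I(X;Z)=\frac d2\log2$ and $M=s=1$. For fixed small $\epsilon$ and large $d$, a loss of $\epsilon$ thus requires $I(X;Z)^{\Omega(\log(1/\epsilon))}$ labels. So the degree in Theorem \ref{thm:lip} has the right order in $\epsilon$. Next take $d=\lceil e^n\rceil$. Lemma \ref{lem:lip} gives $C=0$, while Lemma \ref{lem:gauss} shows that $L_1(\lceil e^{cn}\rceil)$ does not vanish for any $c$. So the hypothesis $I(X_n;Z_n)=O(n)$ cannot be dropped from Theorem \ref{thm:main}.

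\section{Conclusion}\label{sec:conclusion}
This paper showed that the number of labels needed to remove either type of information loss has an exponent equal to the common information rate of the features and their representation. Mutual information gives this exponent only when all of it, to first order, can be expressed through recognizable clusters. For two standard kinds of noisy encoder, the number of labels is far below $e^{I(X;Z)}$. The results concern worst-case label distributions and a known feature distribution, and they make no claim about computation. Whether gradient training attains them is open.

\appendix
\subsection{Proof of Lemma \ref{lem:convert}}
\begin{proof}
Following the coupling idea of \cite{foggo}, draw $Y$ and $\hat Y$ from a maximal coupling of $p(\cdot|Z)$ and $\hat p(\cdot|Z)$. Draw $T$ from $Z$, conditionally independently of both. Then $\PP(Y\ne\hat Y)=\delta:=\bar\delta_Z(\hat\PP)$. By Fano's inequality, $H(Y|\hat Y)$ and $H(\hat Y|Y)$ are at most $\delta\log(ek/\delta)$. This also bounds $|H(Y)-H(\hat Y)|$ and $|H(Y|T)-H(\hat Y|T)|$, which proves the first claim.

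For $L_1$, take $T=Z$. For $L_2$, choose a head that nearly maximizes $\hat I(Y;T)$. The constraint $I(X;T)\le b$ is the same in both models, so this head loses at most $2\omega(\delta)$ plus an arbitrarily small amount. Take expectations, using that $\omega$ is increasing and concave on $[0,1]$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:learn}}
\begin{proof}
Let $f_y(x)=p(y|x)$, let $(\psi_i)$ be an orthonormal basis of $F$, and let $\Pi$ project onto $F$. Define
\[
\tilde f_y=\sum_i\psi_i\cdot\frac1m\sum_{l=1}^m\psi_i(X_l)\one\{Y_l=y\}.
\]
Then $\E\tilde f_y=\Pi f_y$ and $\sum_y\E\|\tilde f_y-\Pi f_y\|_2^2\le N/m$. Since $\sum_y\|f_y\|_2^2\le1$, the bias-variance decomposition gives
\[
\sum_y\E\|K\tilde f_y-Kf_y\|_2^2\le N/m+\theta.
\]
The functions $p(y|z)-Kf_y(z)$ are non-negative, and their integrals sum to $\eta$. For a model $\PP'$, let $\Delta(\PP')=\sum_y\int|p'(y|z)-K\tilde f_y(z)|\,d\PP_Z$. By the Cauchy--Schwarz inequality, $\E\Delta(\PP)\le\eta+\sqrt{k(N/m+\theta)}$. Choose $\hat\PP$ to minimize $\Delta$ to within $\zeta$. Then $2\bar\delta_Z(\hat\PP)\le\Delta(\hat\PP)+\Delta(\PP)\le2\Delta(\PP)+\zeta$. Let $\zeta\to0$.
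\end{proof}

\subsection{Proof of Lemma \ref{lem:prune}}
\begin{proof}
The $j$-sticky members of the maximal family are admissible in the definition of $\alpha(r_j)$. So their total measure is at most $4\alpha(r_j)/\sqrt{a_j}\le4\sqrt{a_j}$. Since $\eta\le\tau(r_J)+\nu(E)$, the first claim follows.

Suppose $\nu(S)\le e^{-r_j}$. By maximality, $S\setminus E$ is not $j$-sticky. The kernel vanishes at points of $E$ and counts each pair in both orders, so
\begin{equation}\label{eq:sets}
\langle\one_S,W\one_S\rangle\le\tfrac12\sqrt{a_j}\,\nu(S).
\end{equation}
Let $f$ be supported on $S$. Apply \eqref{eq:sets} to the sets $\{f^2>t\}$ and integrate over $t>0$ to get
\[
\iint w(\xi,\xi')\min\{f(\xi)^2,f(\xi')^2\}\,d\nu\,d\nu\le\tfrac12\sqrt{a_j}\,\|f\|_2^2.
\]
With a maximum in place of the minimum, the integral is at most $2\|f\|_2^2$, because $W1\le1$. Now $|f(\xi)f(\xi')|$ is the geometric mean of that minimum and that maximum. The Cauchy--Schwarz inequality gives $|\langle f,Wf\rangle|\le a_j^{1/4}\|f\|_2^2$. As $\one_SW\one_S$ is self-adjoint, this bounds its norm.
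\end{proof}

\subsection{Proof of Lemma \ref{lem:moments}}
\begin{proof}
Let $u=\frac12\cos\Theta$. For $\pi_0$, take $\Theta$ uniform on the circle. For $\pi_1$, take it uniform on the $d$ multiples of $2\pi/d$. Then
\[
\E u^l=4^{-l}\sum_{j=0}^l\binom lj\E e^{\mathrm i(2j-l)\Theta}.
\]
The last expectation is $\one\{2j=l\}$ under $\pi_0$ and $\one\{d\text{ divides }2j-l\}$ under $\pi_1$. All of the claims follow.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lip}}
\begin{proof}
We may assume $\lambda>0$. First let $M=1$. We use the following theorem of Bobkov, Gentil and Ledoux \cite{bgl}. Under a $\beta$-log-Sobolev distribution, for bounded measurable $f$ and $t>0$,
\[
\|e^{Q_tf}\|_{2+t/\beta}\le\|e^f\|_2,\qquad Q_tf(x)=\inf_{x'}\Big\{f(x')+\frac{|x-x'|^2}{2t}\Big\}.
\]
Let $h(x)=\PP(Z\in B|X=x)$. The Cauchy--Schwarz inequality, applied with the Gaussian likelihood ratio, gives $h(x)\le h(x')^{1/2}e^{\lambda^2|x-x'|^2/(2v)}$. So $h\le e^{Q_tf}$ for $t=v/\lambda^2$ and $f=\frac12\log(h+\zeta)$, with any $\zeta>0$. Letting $\zeta\to0$ gives $\|h\|_{2+1/s}\le\PP_Z(B)^{1/2}$. By H\"older's inequality,
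\[
\PP_{XZ}(A\times B)\le\PP_X(A)^{1/2+\kappa}\,\PP_Z(B)^{1/2}.
\]
Summing over disjoint pairs and using Cauchy--Schwarz gives $\alpha(r)\le e^{-\kappa r}$ for all real $r$.

For a mixture with weights $\pi_i$, each cluster has mass at most $e^{-r}/\pi_i$ under component $i$. Hence $\alpha(r)\le e^{-\kappa r}\sum_i\pi_i^{1-\kappa}\le(Me^{-r})^\kappa$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gauss}}
\begin{proof}
Let $N=\binom dj$ and $\chi_S(x)=\prod_{i\in S}\operatorname{sign}x_i$. For a standard Gaussian vector $g\in\mathbb R^N$, put $U_g=N^{-1/2}\sum_{|S|=j}g_S\chi_S$ and $f_g=\sin U_g$. We compare labels $Y=\pm1$ having $\E[Y|X]=f_g(X)$ with a null model of independent fair labels.

The functions $\E[\chi_S|Z]$ are orthogonal with squared norms $3^{-|S|}$. Indeed, two conditionally independent copies of $X_i$ given $Z_i$ have correlation $\frac12$, so their signs have correlation $\frac13$. Let $\Pi$ project onto the span of the $\chi_S$ with $|S|=j$. Since $f_g$ depends only on the signs, Pinsker's inequality gives
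\[
I(Y;Z)\ge\tfrac12\operatorname{Var}\E[f_g|Z]\ge\tfrac12\,3^{-j}\|\Pi f_g\|_2^2.
\]
For each $x$, $U_g(x)$ is standard Gaussian. So $\E_g\langle f_g,U_g\rangle=e^{-1/2}$, and Cauchy--Schwarz gives $\E_g\|\Pi f_g\|_2^2\ge1/e$. Since $\|\Pi f_g\|_2\le1$, we have $I(Y;Z)\ge\gamma:=3^{-j}/12$ with probability at least $1/e-1/6>1/5$ over $g$.

For fixed $g'$, the map $g\mapsto\langle f_g,f_{g'}\rangle$ is odd. It is $N^{-1/2}$-Lipschitz by Bessel's inequality. By Gaussian concentration, the divergence of the mixed law of the sample from the null law satisfies
\[
1+\chi^2=\E_{g,g'}(1+\langle f_g,f_{g'}\rangle)^m\le\E_{g,g'}e^{m\langle f_g,f_{g'}\rangle}\le e^{m^2/(2N)}\le e^{1/32}.
\]
So their total variation is less than $1/10$. Suppose that an estimator has worst-case risk $R$. The event $\hat I\ge\gamma/2$ has probability at most $2R/\gamma$ under the null, and at least $1/5-2R/\gamma$ under the mixture. Hence $R\ge\gamma/40$.
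\end{proof}

\end{document}
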